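# Composing Data Deletion Without Obliviousness

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Goldwasser and Vasudevan formalized the right to be forgotten as *deletion-compliance*. They showed that a collector with error $\varepsilon$ for one deletion request has error at most $k\varepsilon$ for $k$ requests, and that compliant collectors can be combined. Both theorems assume that the deletion-requester is *oblivious* to the responses it receives.

In this work, we remove this assumption. For an arbitrary requester we bound the error by $k\varepsilon+3\sqrt{(N-1)k\varepsilon}$, where $\log N$ measures the information that flows from later sessions back to earlier ones. The case $N=1$ contains the earlier theorem, and for all $k,N\ge 2$ the bound is optimal up to a constant factor. We also show that collectors that are compliant against computationally unbounded parties can be combined with no restriction on the requester.

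Finally, we show through examples what can go wrong. The timing of deletion requests alone can defeat a collector that handles each single request correctly. And, assuming subexponentially secure collision-resistant hashing, two collectors that are compliant only against efficient parties may fail completely when combined.

## 1 Introduction

People react to the services they use. They paste the answer to one query into the next, carry a receipt from one company to another, and decide what to withdraw after seeing what has been stored. A guarantee that their data can be deleted should survive this behavior.

Garg, Goldwasser and Vasudevan [GGV20] call a data collector $\mathcal X$ deletion-compliant if, once a deletion-requester $\mathcal Y$ has deleted all it sent, the state of $\mathcal X$ and the view of the environment $\mathcal Z$ look as though $\mathcal Y$ had never existed. Their composition theorems allow this to be checked one request, and one collector, at a time. Those theorems cover only requesters that use a response for nothing except its deletion token.

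**Why obliviousness was needed.** The natural proof hands all but one of the sessions of $\mathcal Y$ to the environment. But $\mathcal Y$ may not speak to $\mathcal Z$, so the response in the remaining session can no longer affect the others. The same obstacle appears when $\mathcal Y$ relays messages between two collectors. This leads us to ask:

> *What remains of a deletion guarantee when users act on what the collector tells them?*

**Our Contributions.** Let $\varepsilon_1$ be the error of a collector for a single request.

- **Many requests (Theorem 2.1).** A requester with $k$ sessions and *feedback* $N$ causes error at most $k\varepsilon_1+3\sqrt{(N-1)k\varepsilon_1}$. Every requester has finite feedback, and oblivious ones have $N=1$. In particular, perfect compliance for one request implies perfect compliance for all requesters.
- **Optimality (Theorems 3.1 and 3.2).** For all $k,N\ge2$, the worst-case error is $\Theta(\min\{1,\sqrt{Nk\varepsilon_1}\})$. If each session takes a single input, negligible error for one request implies negligible error for $k$ requests when $k$ is constant, but not when $k=\omega(1)$.
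- **Many collectors (Theorems 2.2 and 3.3).** Compliance against unbounded parties that send polynomially many bits is closed under combination. This hypothesis is stronger than the one used for oblivious requesters in [GGV20]. Under the hashing assumption above, their hypothesis does not suffice.

### 1.1 Our Notions

We arrange the sessions of a requester in a chain along which information flows forward for free, and we charge only for information that flows backward. One bit sent backward doubles the feedback $N$.

Guessing the backward information turns the requester into one that a hybrid argument can handle. This is not enough, because the effects of right and wrong guesses may cancel. We therefore run many copies of the guessing requester. If right guesses had a noticeable effect, a single bit computed from the final state would be correlated with the luck of every copy, which is impossible.

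For two collectors we again use copies, this time to show that a compliant collector is close to one in which the requester can only *read* the state. Collectors of this form are easy to combine.

### 1.2 Related Work

The closest results are Theorems 2.1 and 2.2 of [GGV20], and we reuse the hybrid argument behind the first. We know of no earlier result that removes obliviousness for their definition. Godin and Lamontagne [GL21] point out the restriction and obtain composition for a weaker, simulation-based definition. Cohen, Smith, Swanberg and Vasudevan [CSSV23] prove a limited parallel composition theorem for another relaxation, deletion-as-control.

In machine unlearning, Gupta et al. [GJN+21] reduce adaptive to non-adaptive deletion when the published models are differentially private in the learner's randomness. We place no such condition on responses. Cianfarani and Cohen [CC26] study the effect of adaptive requests on accuracy. Concurrent composition for differential privacy [VW21] lets the adversary absorb the other mechanisms, a step that is unavailable when $\mathcal Y$ cannot speak to $\mathcal Z$. That feedback can break composition has long been known for non-interference [McC88, ZL95].

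Several of our tools have precedents. Guessing adaptive choices is standard [JKK+17]. Our use of copies follows the monogamy of non-signalling correlations [MAG06, BH13]. The counting step in Claim 2.3 is a form of the random access code bound [ANTV02], and comparing executions aborted one step apart goes back to Cleve [Cle86].

## 2 Our Framework and Definitions

We use the framework of [GGV20], with security parameter $\lambda$, and write $\Delta$ for statistical distance.

**The Model of Execution.** A collector $(\mathcal X,\pi,\pi_D)$ maps its state and a message to a new state and a reply, using fresh coins. Its running time is polynomial in $\lambda$ and the total length of the messages it has received. Session identifiers are random and do not reveal who owns a session.

The environment $\mathcal Z$ makes *calls*, which are arbitrary messages in its own sessions. It may also activate $\mathcal Y$ with any message, and it receives nothing back.

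The requester $\mathcal Y$ issues *commands* to honest, efficient clients. It may open a session of $\pi$, give it a further input, finish it, or delete it using $\pi_D$. Inapplicable commands are ignored. When $\mathcal Z$ halts, the sessions of $\mathcal Y$ are *closed*: all are finished, and then all are deleted, in the order they were opened.

We say that $\mathcal Y$ is *$k$-representative* if it opens at most $k$ sessions. We call sessions *single-input* if opening runs $\pi$ to completion and deleting runs $\pi_D$ to completion, as in all the examples of [GGV20].

We fix three conventions.

1. After a call or command, control returns to the party that made it, possibly with an empty reply.
2. The state of $\mathcal X$ is all of its memory, including that of its server-side machines.
3. Efficient machines are non-uniform and may toss coins of rational bias. Fair coins approximate these to any desired exponential accuracy.

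**Deletion-Compliance.** The *output* of an execution is $(\mathit{state}_{\mathcal X},\mathit{view}_{\mathcal Z})$. Let $\mathrm{err}(\mathcal Z,\mathcal Y)$ be the distance between the outputs of the real execution and the ideal one, in which $\mathcal Y$ is silent. A collector is *statistically deletion-compliant* if this is negligible for all efficient $\mathcal Z$ and $\mathcal Y$, and *perfectly* so if it is zero.

Let $\varepsilon_1(s)$ be the supremum of $\mathrm{err}(\mathcal Z,\mathcal Y)$ over pairs of size at most $s$ in which $\mathcal Y$ is 1-representative. Then $\varepsilon_1=\sup_s\varepsilon_1(s)$ is the 1-representative error of [GGV20, Definition 2.7].

### 2.1 Composition of Deletion-Requesters

**Definition 2.1 (Feedback).** A *chain* consists of efficient users $U_1,\dots,U_k$ and an *adviser*.

- User $U_j$ opens at most one session, and it alone issues commands to that session and sees the replies.
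- Activating the chain activates $U_1$. User $U_j$ may activate $U_{j+1}$ with any message, and receives nothing back.
- Any user may ask a *question*, which is a distribution $p$ on a finite set. The adviser, an efficient function of the entire history of the chain, gives that user an answer $a$. The *weight* of the answer is $p(a)$.

The users' time bounds hold whatever answers they get. The chain has *feedback* $N\in\mathbb N$ if, for all coins, messages and replies, the product of the weights of the adviser's answers is at least $1/N$. A requester has feedback $N$ if it behaves identically to such a chain.

An oblivious requester has feedback $1$, since $U_1$ can run it and pass its commands down the chain. With single-input sessions, so does a requester that computes each input from all earlier replies but follows a schedule that does not depend on them.

**Fact 2.1.** *Every efficient $k$-representative requester has feedback $2^{\mathrm{poly}(\lambda)}$. If sessions are single-input and it responds to at most $q$ activations, it has feedback $2(2kq)^{2k}$.*

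*Proof.* User $U_1$ draws the coins of $\mathcal Y$, and the adviser simulates $\mathcal Y$. In general, $U_1$ asks for the next action bit by bit, using uniform questions, and passes it down.

In the single-input case, number the sessions in order of opening. User $U_1$ asks only which session acts next. It gives weight $1/(2kq)$ to each session and $1-1/(2q)$ to ending the activation. Each user passes down everything it knows. The input to session $j$ depends only on replies in earlier sessions, so $U_j$ can compute it. There are at most $2k$ effective commands and $q$ endings, and $(1-1/(2q))^q\ge1/2$. ∎

**Theorem 2.1.** *For any collector, any efficient environment $\mathcal Z$, and any $k$-representative requester $\mathcal Y$ with feedback $N$,*

$$\mathrm{err}(\mathcal Z,\mathcal Y)\le k\varepsilon_1+3\sqrt{(N-1)\,k\varepsilon_1}.$$

*More precisely, for any power of two $T$, let $\eta=k\varepsilon_1(s)$, where $s$ is a fixed polynomial in $\lambda$, $T$, $\log N$ and the sizes of $\mathcal Z$ and the chain. Then*

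$$\mathrm{err}(\mathcal Z,\mathcal Y)\le \eta+\sqrt{N-1}\left(\frac1{2\sqrt T}+\frac52\,\eta\sqrt T\right).\tag{1}$$

*Proof.* Let $\mathcal Y^\circ$ be the *blind* chain, in which each answer is sampled from the question instead of being supplied by the adviser. We will run $\mathcal Z$ with up to $T$ requesters, which we call copies. Each activation is passed to the copies in order, and at the end they are closed in order. We use two claims.

**Claim 2.1.** *If one copy is blind, silencing it changes the distribution of the output by at most $\eta$. The other copies may be any efficient requesters of size comparable to the chain.*

If $N=1$, then $\mathcal Y=\mathcal Y^\circ$ and Claim 2.1 proves the theorem. So let $N\ge2$.

**Claim 2.2.** *There is an efficient requester $\overline{\mathcal Y}$ such that $\mathcal Y^\circ$ behaves identically to the following: draw a bit $B$ with $\Pr[B=1]=1/N$, and run $\mathcal Y$ if $B=1$ and $\overline{\mathcal Y}$ otherwise.*

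Fix any test $D$ that maps outputs to $\{0,1\}$. Let $G_n$ be the experiment with $n$ independent blind copies, implemented as in Claim 2.2 with bits $B_1,\dots,B_n$. Set

$$v=N-1,\qquad S_n=\sum_{i=1}^n(NB_i-1),\qquad \phi(n)=\mathbb E_{G_n}[D\cdot S_n].$$

The sum $S_n$ has mean zero and variance $nv$, so $\mathbb E|S_n|\le\sqrt{nv}$. At the two extremes we have

$$\phi(1)=\Pr_{\mathcal Y}[D=1]-\Pr_{\mathcal Y^\circ}[D=1],\qquad |\phi(T)|=\left|\mathbb E[(D-\tfrac12)S_T]\right|\le\tfrac12\sqrt{Tv}.$$

To connect them, split the copies of $G_{2n}$ into two halves, and write $S_{2n}=S'+S''$ accordingly. Fix the bits of the first half. The $n$ copies in the second half are still blind, so by Claim 2.1, silencing them changes $\Pr[D=1]$ by at most $n\eta$. What remains is $G_n$ with the same fixed bits. Multiplying by $S'$ and averaging over these bits gives

$$\left|\mathbb E_{G_{2n}}[D\cdot S']-\phi(n)\right|\le n\eta\,\mathbb E|S_n|\le n\eta\sqrt{nv}.$$

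The same holds for $S''$, and therefore

$$\left|\frac{\phi(2n)}{2n}-\frac{\phi(n)}n\right|\le\eta\sqrt{nv}.$$

Summing over $n=1,2,4,\dots,T/2$, and using $1/(\sqrt2-1)<5/2$,

$$|\phi(1)|\le\sqrt v\left(\frac1{2\sqrt T}+\frac52\,\eta\sqrt T\right).$$

By Claim 2.1, the output with $\mathcal Y^\circ$ is within $\eta$ of the ideal output. This proves (1).

For the first bound, note that (1) holds for every $T$ with $\eta=k\varepsilon_1$. If $\eta=0$, let $T\to\infty$. If $\eta>1/4$, the claimed bound exceeds $1$. Otherwise choose $T\in(1/(8\eta),1/(4\eta)]$, which makes the bracket in (1) at most $(\sqrt2+5/4)\sqrt\eta<3\sqrt\eta$. It remains to prove the claims.

*Proof of Claim 2.1.* Silence the users of the blind copy in the order $U_k,\dots,U_1$. When its turn comes, $U_j$ is the last active user of a chain that never consults the adviser. So no party other than the collector receives anything from it.

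Let $\mathcal Y'$ be $U_j$. Let $\mathcal Z'$ simulate $\mathcal Z$ and all remaining users and copies, running their honest clients itself and closing their sessions before it halts. It attaches a log of the simulated commands to each activation of $\mathcal Y'$. It also activates $\mathcal Y'$ before each closing command and after the last, so that $\mathcal Y'$ can close its own session at the prescribed places.

The real and ideal executions of $(\mathcal Z',\mathcal Y')$ are the experiments before and after silencing $U_j$. As $\mathcal Y'$ is 1-representative, each of the $k$ steps costs at most $\varepsilon_1(s)$. ∎

*Proof of Claim 2.2.* Let $\theta=1/N$. The requester $\overline{\mathcal Y}$ runs the chain and keeps the product $w$ of the weights so far. Suppose every answer so far has agreed with the adviser, and the adviser's answer to the next question $p$ is $a^*$. Then $\overline{\mathcal Y}$ answers

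$$a^*\ \text{ with probability }\ \frac{wp(a^*)-\theta}{w-\theta},\qquad a\ne a^*\ \text{ with probability }\ \frac{wp(a)}{w-\theta}.$$

After the first disagreement it answers blindly. These are probabilities because $wp(a^*)\ge\theta$, and an agreeing history with $w=\theta$ is reached with probability zero.

Fix the users' coins, the messages and the replies. Consider a sequence of answers with product of weights $w$. By telescoping, $\overline{\mathcal Y}$ produces it with probability $(w-\theta)/(1-\theta)$ if it agrees with the adviser throughout, and $w/(1-\theta)$ otherwise. In both cases the mixture produces it with probability $w$, as $\mathcal Y^\circ$ does. ∎

**Corollary 2.1.** *A collector that is perfectly deletion-compliant for 1-representative requesters is perfectly deletion-compliant. One that is statistically deletion-compliant for them is so for all requesters with polynomial feedback. With single-input sessions, this includes all requesters that open $O(1)$ sessions.*

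*Proof.* The first statement follows from Theorem 2.1 and Fact 2.1. For the second, $\eta$ in (1) is negligible for every polynomial $T$, so the error is eventually below every inverse polynomial. The third follows from Fact 2.1. ∎

### 2.2 Composite Data Collectors

The *composite* $(\mathcal X_1,\mathcal X_2)$ runs two collectors independently. Each session belongs to one of them, and the state is the pair of their states. A requester that relays messages between the two may have exponential feedback, so we need a different argument.

**Definition 2.2 (Unconditional Deletion-Compliance).** A pair $(\mathcal Z,\mathcal Y)$ has *budget* $s$ if its calls and commands have total length at most $s$, whatever replies it gets. Let $\varepsilon^*(s)$ be the supremum of $\mathrm{err}(\mathcal Z,\mathcal Y)$ over computationally unbounded pairs with budget $s$. A collector is *unconditionally deletion-compliant* if $\varepsilon^*(s)$ is negligible for every polynomial $s$.

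This holds whenever the deletion-compliance error of [GGV20, Definition 2.7] is negligible. That error is a supremum taken at each fixed $\lambda$, where any finite strategy can be hard-wired.

**Theorem 2.2.** *If $\mathcal X_1$ and $\mathcal X_2$ are unconditionally deletion-compliant, then so is $(\mathcal X_1,\mathcal X_2)$. In particular, it is statistically deletion-compliant for all requesters, oblivious or not.*

*Proof.* Fix a polynomial budget $s$. Since $\mathcal Z$ hears nothing from $\mathcal Y$, we may merge all activations between two consecutive calls. After padding, an execution consists of $r\le(s+1)^2$ *slots*. Each slot is assigned in advance to $\mathcal Z$ or $\mathcal Y$ and holds at most one *move*, meaning a call or a command.

Consider first a single collector $\mathcal X$. A *history* $u$ lists the moves made to it, their owners, and the replies. Given $u$, the distribution of the internal configuration of $\mathcal X$ and the honest clients does not depend on the strategies that chose the moves. Let $\mu_u$ be the distribution of the state obtained by closing the sessions of $\mathcal Y$ right after $u$. For a move $e$, let $\nu_{u,e}$ be the distribution of the pair $(a,\omega')$, where $a$ is the reply to $e$ after $u$, and $\omega'$ is the state obtained by closing afterwards.

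Define an inefficient *read-only version* $\mathcal X^*$. It keeps the history $u$ and a state $\omega$, initialized as in $\mathcal X$.

- On a call from $\mathcal Z$, it runs $\mathcal X$ on $\omega$ to obtain the reply and the new state.
- On a command $e$ from $\mathcal Y$, it leaves $\omega$ unchanged. It samples the reply $a$ from $\nu_{u,e}$ conditioned on $\omega'=\omega$, or replies arbitrarily if this is undefined.

Its final state is $\omega$. Let $\mathrm{gap}(u,e)$ be the distance between $\nu_{u,e}$ and the distribution of the reply and new state when $\mathcal X^*$ processes $e$ with history $u$ and $\omega\leftarrow\mu_u$. Empty moves have gap $0$. If $u$ is impossible for $\mathcal X$, we set the gap to $1$.

**Claim 2.3.** *If $\mathcal X$ is unconditionally deletion-compliant, there is a negligible $\gamma$ such that, for every pair with budget $s$ and every slot, the move in that slot of the real execution has expected gap at most $\gamma$.*

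**Claim 2.4.** *Let $\delta<1$. Let $\mathcal W$ be any party that makes the moves of both $\mathcal Z$ and $\mathcal Y$ in $r$ slots, with no restriction on information flow, but that halts rather than make a move with gap above $\delta$. Replacing $\mathcal X$ by $\mathcal X^*$ changes the joint distribution of the view of $\mathcal W$ and the final state by at most $r\delta$.*

Take a negligible $\gamma>0$ that works for both collectors, and let $\delta=\sqrt\gamma$, which is below $1$ for large $\lambda$. Fix a pair $(\mathcal Z,\mathcal Y)$ for the composite. For $I\subseteq\{1,2\}$, let $E_I$ be the output when $\mathcal X_i$ is replaced by $\mathcal X_i^*$ for each $i\in I$. Then $E_\emptyset$ is the real output. And $E_{\{1,2\}}$ is exactly the ideal output, since there $\mathcal Y$ affects neither the states nor the replies to $\mathcal Z$.

Let $\bar E_I$ be the same experiment, except that it stops with output $\bot_i$ just before the first move with gap above $\delta$, where $i$ is the collector addressed. By Claim 2.4, adding one index to $I$ changes $\bar E_I$ by at most $r\delta$.

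The key observation is that $E_{\{1\}}$ is a legitimate execution of $\mathcal X_2$ alone. The environment runs $\mathcal Z$, maintains the state $\omega$ of $\mathcal X_1^*$, and sends this state and its transcript to the requester. The requester runs $\mathcal Y$ and samples the replies of $\mathcal X_1^*$ itself. Nothing flows from the requester to the environment.

Claim 2.3 and Markov's inequality thus give $\Pr[\bar E_{\{1\}}=\bot_2]\le r\gamma/\delta$. Hence $\Pr[\bar E_{\{1,2\}}=\bot_2]\le r\gamma/\delta+r\delta$, and symmetrically for $\bot_1$.

Now couple $\bar E_\emptyset$ and $\bar E_{\{1,2\}}$ so that they differ with probability at most $2r\delta$. When they agree and have not stopped, the unstopped outputs agree as well. So

$$\mathrm{err}(\mathcal Z,\mathcal Y)\le 2r\delta+2\left(r\gamma/\delta+r\delta\right)=6r\sqrt\gamma,$$

which is negligible. We now prove the two claims.

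*Proof of Claim 2.3.* Run the execution up to the given slot, obtaining a history $u$ and a next move $e$. Let $P=(u,e)$. The requester draws a uniform bit $c$, and the execution ends as follows.

- If the slot belongs to $\mathcal Y$, it issues $e$ only if $c=1$, and then closes its sessions. Let $O$ be the final state.
- If the slot belongs to $\mathcal Z$, then $\mathcal Y$ closes before the call if $c=0$, and after it if $c=1$. Let $O$ be the reply together with the final state.

Given $P$, the distance between the distributions of $O$ for $c=0$ and $c=1$ is $\mathrm{gap}(u,e)$. In the second case this is the definition. In the first, the two distributions defining the gap have the same conditional reply given the state, so their distance is that of their states. Writing $g$ for the expected gap, there is thus a function $f$ with $\Pr[f(P,O)=c]=(1+g)/2$.

Now run $T$ copies of $\mathcal Y$ with independent coins. They all receive the same messages from $\mathcal Z$, and they act in turn in each slot of $\mathcal Y$. Copy $i$ has its own bit $c_i$. It also has its own $P_i$, whose history lists only its own moves and those of $\mathcal Z$. All the $P_i$ are determined before any $c_i$ is used, so the bits are uniform and independent given $P_1,\dots,P_T$. Let $\epsilon=\varepsilon^*(T\cdot\mathrm{poly}(\lambda,s))$, for a polynomial large enough to cover this experiment.

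We apply compliance twice. First, let $\mathcal Z$ together with copy $i$ be the environment, and let the other copies be the requester. The ideal execution is then the one-copy experiment, so

$$\Pr[f(P_i,O)=c_i]\ge(1+g)/2-\epsilon.\tag{2}$$

Second, let all the copies be the requester. In the ideal execution, $O$ lies in a set $\mathcal O$ of size $2^L$, where $L=\mathrm{poly}(\lambda,s)$ *does not depend on $T$*. So in the real execution, $O\in\mathcal O$ except with probability $\epsilon$.

For a fixed $o$, define

$$W(o)=\frac1T\sum_{i=1}^T\left(\mathbf 1[f(P_i,o)=c_i]-\frac12\right).$$

Given the $P_i$, this is an average of $T$ independent uniform values in $\{\pm1/2\}$. The maximal inequality for subgaussian variables gives

$$\mathbb E[W(O)]\le\mathbb E\max\Big\{0,\max_{o\in\mathcal O}W(o)\Big\}+\frac\epsilon2\le\sqrt{\frac{\ln(2^L+1)}{2T}}+\frac\epsilon2\le\sqrt{\frac LT}+\frac\epsilon2.$$

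By (2), the left side is at least $g/2-\epsilon$. So $g\le2\sqrt{L/T}+3\epsilon$, uniformly over pairs and slots. For every polynomial $T$ the term $\epsilon$ is negligible, so the supremum of $g$ is negligible. ∎

*Proof of Claim 2.4.* Let $R_t$ be the joint distribution of the view of $\mathcal W$ after $t$ slots with $\mathcal X$ and a state drawn from $\mu_u$, where $u$ is the history in that view. Let $F_t$ be the joint distribution of the view and $\omega$ after $t$ slots with $\mathcal X^*$. Then $R_0=F_0$, and our goal is to bound $\Delta(R_r;F_r)$.

Let $K_t$ be the randomized map that performs the next slot using $\mathcal X^*$, doing nothing if $\mathcal W$ has halted. Thus $F_{t+1}=K_tF_t$. Given the view and the next move $e$, the reply and new state have distribution $\nu_{u,e}$ under $R_{t+1}$. Under $K_tR_t$, their distribution is within $\mathrm{gap}(u,e)\le\delta$ of this. Therefore

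$$\Delta(R_{t+1};F_{t+1})\le\delta+\Delta(K_tR_t;K_tF_t)\le\delta+\Delta(R_t;F_t).$$

The claim follows by induction on $t$. ∎

## 3 Scenarios

We now give three examples that mark the limits of our theorems. As in [GGV20], each stored record is indexed by a fresh random $\lambda$-bit *token*. The client receives this token, uses it in its later messages, and presents it to erase the record. Records are kept in a sorted list, and anything not explicitly stored is erased. The proofs are in Appendix A.

### 3.1 Lotteries and the Square-Root Loss

Fix $k,N\ge2$ and $\varepsilon\in(0,1)$, and let $m=\lfloor k/2\rfloor$. Our first collector runs a lottery and keeps a running total of the prizes. The total starts with a random number of dummy prizes, an idea adapted from the random threshold in [GGV20].

> **The collector $\mathcal L$.** Let $\zeta$ equal $+1$ or $-1$ with probability $1/(4mN)$ each, and $0$ otherwise. Initially, $\mathcal L$ draws $J$ uniformly from $\{0,\dots,\lceil1/\varepsilon\rceil-1\}$, sets a counter to the sum of $J$ independent copies of $\zeta$, and erases $J$.
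>
> - A *ticket* session stores a uniform number $\sigma\in[N]$ and an independent prize $z$. The prize is $+1$ or $-1$ with probability $1/(4m)$ each, and $0$ otherwise. Only the token is returned.
> - A ticket may later submit one guess, which receives an empty reply. If the guess equals $\sigma$, then $z$ is added to the counter.
> - A *query* session supplies the token of a ticket and receives its $(\sigma,z)$. Nothing is stored.

**Theorem 3.1.** *The collector $\mathcal L$ has $\varepsilon_1(s)\le\varepsilon+\mathrm{poly}(s)/2^\lambda$. Yet some efficient $k$-representative requester with feedback $N$ causes error at least $c\min\{1,\sqrt{Nk\varepsilon}\}-\mathrm{poly}(k)/2^\lambda$, for an absolute constant $c>0$.*

With one session, a requester can hold a ticket or look at one, but cannot do both. The lesson is that two sessions and one bit of feedback already turn error $\varepsilon$ into $\Omega(\sqrt\varepsilon)$.

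### 3.2 Deletion Order as a Channel

When sessions are single-input, the only way to act on an old session is to choose when to delete it. This already carries a great deal of information. Fix $k\ge2$ and $q\ge1$, and let $n=q+k-2$ and $R=q(q+1)\cdots(q+k-2)$.

> **The collector $\mathcal M$.**
>
> - A *marker* session stores an empty record.
> - A *challenge* session supplies a payload and the tokens of $n$ distinct existing markers. The collector draws a uniformly random ordering of these markers, among the $R$ orderings that keep the first $q-1$ in their listed order. It stores all of this in the challenge record and returns the ordering.
> - While a challenge record exists, it tracks the deletions of its markers. If all are deleted in the chosen order, the payload is added to a permanent archive. Deletions receive empty replies.

**Theorem 3.2.** *The collector $\mathcal M$ has single-input sessions and $\varepsilon_1(s)\le1/R+\mathrm{poly}(s)/2^\lambda$. Yet some efficient $k$-representative requester that is activated $q$ times causes error $1-\mathrm{poly}(k,q)/2^\lambda$.*

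Since $R\ge\max\{q^{k-1},(k-1)!\}$, the bound $\log N=O(k\log(kq))$ of Fact 2.1 has the right order for $k\ge3$. Taking $q=\lambda$ and any polynomially bounded $k=\omega(1)$ makes $1/R$ negligible. So the constant in Corollary 2.1 cannot be replaced by any growing function.

### 3.3 Two Collectors and Computational Assumptions

Assume a keyed hash family in which polynomial-size circuits find collisions with probability at most $2^{-\lambda^c}$, for some $c\in(0,1)$ and all large $\lambda$. By [DPP93, HM96], such a family yields commitments of $\ell$ bits to messages of $2\ell$ bits, for a polynomial $\ell\ge\lambda$, with two properties.

- For *every* hash key, commitments to any two messages are within distance $2^{-\lambda}$.
- Openings of one commitment to two different messages efficiently yield a collision.

We arrange these commitments in a sparse tree of depth $h=\lceil\log^2\lambda\rceil$, in the manner of zero-knowledge sets [MRK03]. Both collectors below have *room* sessions, and *guest* sessions that join a room by supplying its token.

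> **The accumulator $\mathcal A$.** A room supplies a hash key. A guest supplies a string $x\in\{0,1\}^\lambda$ and is assigned a uniformly random leaf. A room may *seal* once. The collector then marks the paths from the root to the leaves of the room's current guests, and labels nodes with fresh commitments:
>
> - a marked leaf commits to its guest's padded string, using the least such string if there are several;
> - a marked internal node commits to the labels of its two children;
> - an unmarked child of a marked node, or an unmarked root, commits to zeros.
>
> The root label is returned to the room. Each guest's record stores the openings along its own path, which the guest may fetch.

> **The verifier $\mathcal V$.** A room receives a fresh hash key and may later submit one label $y$. A guest supplies a payload and receives a uniform $x\in\{0,1\}^\lambda$. It may later submit one leaf and a path of openings. If these open $y$ to $x$ at that leaf, the guest is *accepted*, and its payload is copied into the room's record.

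**Theorem 3.3.** *Under the above assumption, $\mathcal A$ and $\mathcal V$ are both statistically deletion-compliant. Yet some efficient environment and efficient 2-representative requester cause error $1-\mathrm{negl}(\lambda)$ in the composite $(\mathcal A,\mathcal V)$.*

The verifier copies a payload only on evidence that the room's owner knew the guest's secret. The accumulator manufactures such evidence without revealing the secret. The lesson is that compliance resting on computational hardness need not survive the presence of a second collector, even when the distinguisher is unbounded.

## A Proofs for Section 3

For the upper bounds, draw in advance the tokens that $\mathcal Y$ will receive. We analyze the *separated* execution, in which a token supplied by $\mathcal Z$ never matches a record created by $\mathcal Y$. It agrees with the real execution until $\mathcal Z$ names one of these tokens or two issued tokens collide.

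In each proof, for every fixed list of tokens, the separated view of $\mathcal Z$ is identical to its ideal view, or negligibly close to it in the case of $\mathcal A$. The ideal view is independent of the list. So separation costs $\mathrm{poly}(s)/2^\lambda$, plus that negligible amount for $\mathcal A$. In the attacks we ignore token collisions, which accounts for the exponentially small terms in the statements.

### A.1 Proof of Theorem 3.1

Let $C$ be the initial value of the counter, and consider a 1-representative requester. No reply depends on the counter, so the view of $\mathcal Z$ and its records are as in the ideal execution.

A query has no effect. If $\mathcal Y$ holds a ticket, nobody sees its $(\sigma,z)$. So a guess, if one is made, adds a copy of $\zeta$ that is independent of $C$ and of everything concerning $\mathcal Z$. The error is therefore at most

$$\Delta(C;C+\zeta)\le\Delta(J;J+1)\le\varepsilon.$$

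For the attack, $\mathcal Z$ only activates $\mathcal Y$. Users $U_1,\dots,U_m$ open tickets, and $U_{m+1},\dots,U_{2m}$ query them. Then $U_1$ asks one uniform question over $[N]$, and every ticket submits the answer as its guess. The feedback is $N$.

If exactly one prize is nonzero, the adviser answers with that ticket's number when the prize is $+1$, and with a different number when it is $-1$. Otherwise it answers $1$. Let $W$ be the resulting change in the counter.

Exactly one prize is nonzero with probability $\frac12(1-\frac1{2m})^{m-1}\ge\frac14$. In that case $W$ is uniform on $\{0,1\}$, and otherwise $W$ is symmetric. Since $C$ is symmetric, the function $\psi(w)=\mathbb E[\mathrm{sign}(C+w)]$ is odd, and $\psi(1)\ge\Pr[C=0]$. Hence

$$\Delta(C+W;C)\ge\tfrac12\,\mathbb E[\psi(W)]\ge\tfrac1{16}\Pr[C=0].$$

Let $\rho=1/(2mN)\le1/4$. The characteristic function of $C$ is a mixture of powers of $1-\rho+\rho\cos t$, so it is nonnegative. By Fourier inversion, $0$ is a most likely value of $C$. The variance of $C$ is $V\le\rho/\varepsilon\le3/(2Nk\varepsilon)$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $4\sqrt V+1$ integers. So

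$$\Pr[C=0]\ge\frac{3}{4(4\sqrt V+1)}=\Omega\left(\min\{1,\sqrt{Nk\varepsilon}\}\right).\qquad∎$$

### A.2 Proof of Theorem 3.2

Consider a 1-representative requester. The view of $\mathcal Z$ is as in the ideal execution. If $\mathcal Y$ opens a marker, no challenge lists it, so it leaves no trace.

If $\mathcal Y$ opens a challenge, all the listed markers belong to $\mathcal Z$. The order in which $\mathcal Z$ deletes them is independent of the ordering drawn for this challenge. So the payload is archived with probability at most $1/R$, and otherwise no trace remains.

For the attack, $\mathcal Z$ opens $q-1$ markers and activates $\mathcal Y$ with their tokens. It then deletes them in order, activating $\mathcal Y$ after each deletion. On its first activation, $\mathcal Y$ opens $k-1$ markers and a challenge that lists all $n$ markers, with those of $\mathcal Z$ first.

On each activation, $\mathcal Y$ deletes, in the required order, those of its markers that are due before the next marker of $\mathcal Z$. On the last activation it deletes the rest. Its payload is thus archived, whereas the archive is empty in the ideal execution. ∎

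### A.3 Proof of Theorem 3.3

**The accumulator.** The records of $\mathcal Y$ are erased by the end, and its rooms contain no guests of $\mathcal Z$. So $\mathcal Y$ can influence the output only when a room of $\mathcal Z$ is sealed. Two guests receive the same leaf with probability at most $\mathrm{poly}(\lambda)/2^h$, which is negligible.

Let $H_i$ be the experiment in which the guests of $\mathcal Y$ are ignored in every seal by $\mathcal Z$ after the $i$-th. Then $H_0$ gives the ideal output, and $H_i$ gives the separated output for a large enough polynomial $i$. In both $H_{i-1}$ and $H_i$, whatever $\mathcal Y$ learns from the $i$-th seal has no effect on the output.

At that seal, let $A$ be the set of nodes on the paths of the guests of $\mathcal Z$. Its *boundary* consists of the children of nodes in $A$ that lie outside $A$, or of the root if $A$ is empty. Barring a shared leaf, the root label and the openings stored for $\mathcal Z$ are computed from its own strings, fresh coins, and the boundary labels.

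The boundary labels are fresh commitments whose openings never reach the output. In $H_{i-1}$ they commit to zeros, and in $H_i$ possibly to other messages. There are polynomially many of them, so hiding makes $H_{i-1}$ and $H_i$ negligibly close. Summing over $i$ proves that $\mathcal A$ is compliant.

**The verifier.** The view of $\mathcal Z$ is as in the ideal execution. So is the final state, unless a guest of $\mathcal Y$ is accepted in a room of $\mathcal Z$. Suppose this happens with inverse-polynomial probability for infinitely many $\lambda$. Then it happens with probability $\alpha\ge1/\mathrm{poly}(\lambda)$ for some fixed guest index and room index.

Use a challenge hash key for that room. Run the separated execution twice, with the same coins for $\mathcal Z$, for $\mathcal Y$ and for each session, but with independent strings $x,x'$ for that guest. The room's label $y$ is the same in both runs, because the view of $\mathcal Z$ does not depend on these strings.

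Given the shared coins, the two runs are independent and identically distributed. By Cauchy–Schwarz over the $2^h$ leaves and then over the shared coins, both are accepted at the same leaf with probability at least $\alpha^2/2^h$. If also $x\ne x'$, then some commitment on this path is opened to two different messages. We thus find a collision with probability at least $\alpha^2 2^{-h}-2^{-\lambda}$. For large $\lambda$ this exceeds $2^{-\lambda^c}$, a contradiction.

**The composite.** The attack has four steps.

1. The environment opens a room of $\mathcal V$, and then a room of $\mathcal A$ with the hash key it received. It sends both tokens to $\mathcal Y$.
2. The requester joins the room of $\mathcal V$ with a payload and receives $x$. It joins the room of $\mathcal A$ with $x$.
3. The environment seals its room of $\mathcal A$ and submits the root label to $\mathcal V$.
4. The requester fetches its path from $\mathcal A$, submits it to $\mathcal V$, and is accepted.

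After both sessions of $\mathcal Y$ are deleted, its payload remains in the record of the environment's room in $\mathcal V$. In the ideal execution, that record contains no payload. ∎
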